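# Nonconvergence of the block Jacobi methods for normal matrices under invariant semialgebraic rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal matrix whose Hermitian part has simple eigenvalues can be diagonalized by applying the block Jacobi method to that part. We ask whether this assumption can be removed by a better choice of the Hermitian matrix that is diagonalized in each step. For blocks of equal size, the answer is negative for every fixed semialgebraic function of the pivot submatrix that respects unitary similarities, shifts and real scalings. If the number of blocks is large enough, the resulting method fails on some normal matrix under all pivot strategies. We also study the nonzero normal matrices whose off-norm cannot be reduced by any single step. With $m$ blocks, the smallest share of the squared Frobenius norm that such a matrix can have on its diagonal lies between $1/m$ and $(2+o(1))/m$. For the element-wise method it is exactly $2/(n+2)$ for infinitely many orders $n$. In contrast, a rule that varies with the step number gives convergence to diagonal form for all normal matrices, under the generalized serial strategies and the usual cosine condition.

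## 1. Introduction

The convergence theory of the Jacobi method for Hermitian matrices rests on the reduction of the off-norm. For the block methods one also needs the uniformly bounded cosine (UBC) transformations of Drmač [4]. With these, Hari and Begović Kovač [8] proved that a fixed number of cycles under a generalized serial strategy reduces the off-norm of a symmetric matrix by a fixed factor. They extended this result to Hermitian matrices in [1].

The paper [1] also treats a normal matrix $A=B+\imath C$, where $B$ and $C$ are Hermitian. Each step diagonalizes the pivot submatrix of $B$, and convergence is proved when $B$ has simple eigenvalues. The roles of $B$ and $C$ can be exchanged. For the remaining matrices a two-stage procedure is sketched, and the construction of a robust block Jacobi method is left open. It is natural to try to solve this problem locally, by letting each pivot submatrix decide whether $B$, $C$, or some other Hermitian matrix should be diagonalized.

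One method of this kind is classical. The method of Goldstine and Horwitz [7] uses the rotation that minimizes the off-norm, and its quadratic convergence was proved by Ruhe [11]. Voevodin [13] found normal matrices of every order $n\ge6$ whose off-norm no rotation can reduce; see also [2]. Their off-diagonal part carries the share $4(n-1)/n^2$ of the squared Frobenius norm. The stationary points of the off-norm were studied by Gabriel [5, 6] and Ruhe [12]. More recently, He and Kressner [9] diagonalized a normal matrix through one random combination of $B$ and $C$, and Mataigne and Absil [10] proposed a Jacobi-like method based on the skew-symmetric part. The counterexamples that we know concern particular choices of the rotation, so they leave room for a better choice.

Here we show that no choice from a large class works. We consider blocks of equal size and an arbitrary rule that is the same in all steps, is semialgebraic, and respects unitary similarities, shifts and real scalings. The rule may be discontinuous and it may increase the off-norm. For each such rule we construct a normal matrix on which the method fails under every pivot strategy, cyclic or not. The order of the matrix depends on the rule.

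For the methods that reduce the off-norm we obtain sharp bounds. We construct normal matrices on which no block step makes progress, although the off-diagonal part carries all but $O(1/m)$ of the squared norm, where $m$ is the number of blocks. Their relative distance from the Hermitian matrices, in the Frobenius norm, is $O(m^{-1/2})$. Both orders are optimal for such matrices. Related examples withstand all transformations that act on at most $(n-2)/4$ freely chosen coordinates.

There are seven sections. Section 2 describes the class of methods, and Section 3 contains the constructions of normal matrices. The nonconvergence theorem is proved in Section 4 and the sharp bounds in Section 5. In Section 6 we show that the obstruction disappears if the rule may vary with the step number. Section 7 lists some open problems.

## 2. The block Jacobi methods for normal matrices

For a square matrix $X$ let
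$$\Re X=\tfrac12(X+X^*),\qquad \Im X=\tfrac1{2\imath}(X-X^*),\qquad \operatorname{off}(X)=\|X-\operatorname{diag}(X)\|_F .$$
Then $\operatorname{off}^2(X)=\operatorname{off}^2(\Re X)+\operatorname{off}^2(\Im X)$, and $X$ is normal if and only if $\Re X$ and $\Im X$ commute.

Let $\pi=(n_1,\dots,n_m)$, $m\ge2$, be a partition of $n$. A block Jacobi method generates the matrices
$$A^{(k+1)}=(U^{(k)})^*A^{(k)}U^{(k)},\qquad k\ge0,\qquad A^{(0)}=A. \tag{2.1}$$
In step $k$ a *pivot pair* $(i,j)$, $i<j$, is selected. The *pivot submatrix* $\widehat A^{(k)}$ is formed by the block rows and columns $i$ and $j$. The unitary *elementary block matrix* $U^{(k)}$ agrees with the identity outside its own pivot submatrix $\widehat U^{(k)}$. By a *pivot strategy* we mean any sequence of pivot pairs. Thus, dynamic and random choices are included.

The class $\mathrm{UBCE}_\pi(\varrho)$, $0<\varrho\le1$, from [1] is defined by the condition $\sigma_{\min}(U_{ii})\ge\varrho\gamma_{ij}$. The constants $0<\gamma_{ij}\le1/\sqrt2$ depend only on the block sizes.

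**Definition 2.1.** Let $\pi=(n_0,\dots,n_0)$. A *rule* is a map $\mathcal H$ from $\mathbb C^{2n_0\times2n_0}$ to the Hermitian matrices of order $2n_0$. The *method defined by $\mathcal H$* is the process (2.1) in which $\widehat U^{(k)}$ is the eigenvector matrix of $\mathcal H(\widehat A^{(k)})$ computed by the core algorithm.

As the core algorithm we take a convergent element-wise Jacobi method, as in [1]. It uses the standard rotations with $|\phi|\le\pi/4$, and $\phi=0$ if the pivot element is zero.

We impose three conditions on the rule.

- **R1** $\mathcal H(V^*XV)=V^*\mathcal H(X)V$ for every unitary $V$.
- **R2** $\mathcal H(\alpha X+\beta I)$ and $\mathcal H(X)$ have the same eigenspaces for all $\alpha\in\mathbb R\setminus\{0\}$ and $\beta\in\mathbb C$.
- **R3** $\mathcal H$ is semialgebraic. That is, its graph is described by finitely many polynomial equations and inequalities in the real and imaginary parts of the entries.

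The first two conditions are symmetries of the eigenvalue problem itself. The third holds whenever $\mathcal H$ is computed by a bounded number of arithmetic operations, roots, comparisons and exact eigenvalue evaluations. The following rules satisfy all three.

(a) $\mathcal H(X)=\Re X$ and $\mathcal H(X)=\Im X$. These are the rules of [1].

(b) $\mathcal H(X)$ is the one of $\Re X$, $\Im X$ that has the larger minimum eigenvalue gap, with $\Re X$ taken in a tie. One can use the spread instead of the gap, or choose among finitely many combinations of $\Re X$ and $\Im X$.

(c) $\mathcal H(X)=\Re(\bar sX)$, where $s$ is the principal square root of $\operatorname{tr}(X_0^2)$ and $X_0$ is the traceless part of $X$. If that trace is zero, we take $s=1$. For $n_0=1$ this gives a rotation that minimizes the off-norm.

## 3. Normal matrices with prescribed pivot submatrices

For $z,w\in\mathbb C$ we write $z\wedge w=\operatorname{Im}(\bar zw)$. This number is zero exactly when $z$ and $w$ are linearly dependent over $\mathbb R$.

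The first lemma is the familiar device behind equitable partitions. It makes the off-diagonal entries small while it keeps the diagonal values.

**Lemma 3.1.** *Let $G=(g_{ll'})$ be normal and let $q_1,q_2,\dots$ be positive integers, one for each row. Let $A$ have the diagonal blocks $g_{ll}I_{q_l}$, and for $l\ne l'$ let all entries of its block $(l,l')$ be equal to $g_{ll'}/\sqrt{q_lq_{l'}}$. Then $A$ is normal.*

*Proof.* In each $\mathbb C^{q_l}$ take an orthonormal basis that starts with $q_l^{-1/2}(1,\dots,1)^T$. In the union of these bases $A$ is, up to a permutation, the direct sum of $G$ and a diagonal matrix. ∎

We call $A$ an *inflation* of $G$. The index sets of sizes $q_l$ are called *groups*. They are unrelated to the partition $\pi$.

**Lemma 3.2.** *Let $d_l,x_l\in\mathbb C$, with the index $l$ taken modulo 3, and put $\delta_l=d_{l+1}-d_{l+2}$. Suppose that*
$$\delta_l\wedge x_l=q_l\;x_{l+1}\wedge x_{l+2},\qquad l=1,2,3, \tag{3.1}$$
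*for some positive integers $q_l$. If $\mathbf 1$ denotes a block of ones, then*
$$A=\begin{bmatrix}d_1I_{q_1}&x_3\mathbf 1&x_2\mathbf 1\\ x_3\mathbf 1&d_2I_{q_2}&x_1\mathbf 1\\ x_2\mathbf 1&x_1\mathbf 1&d_3I_{q_3}\end{bmatrix} \tag{3.2}$$
*is normal.*

*Proof.* Since $A=A^T$, the entry $(r,s)$ of $\Re A\,\Im A-\Im A\,\Re A$ is $\sum_t a_{rt}\wedge a_{ts}$. If $r$ and $s$ are in the same group, every term is zero. If $r$ is in the first group and $s$ in the second, the sum is
$$d_1\wedge x_3+x_3\wedge d_2+q_3\,x_2\wedge x_1=\delta_3\wedge x_3-q_3\,x_1\wedge x_2=0.$$
The other cases follow by cyclic symmetry and by the skew-symmetry of the commutator. ∎

The third construction is for the situation where the off-diagonal entries must lie on only two lines.

**Lemma 3.3.** *Let $\xi,\eta\in\mathbb C$, and let*
$$P=\begin{bmatrix}\beta_1&p_1&0&0\\p_1&\beta_2&p_2&0\\0&p_2&\beta_3&p_3\\0&0&p_3&\beta_4\end{bmatrix},\qquad
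Q=\begin{bmatrix}\gamma_1&0&y_1&z\\0&\gamma_2&0&y_2\\y_1&0&\gamma_3&0\\z&y_2&0&\gamma_4\end{bmatrix}$$
*be real. Then $G=\xi P+\eta Q$ is normal provided that*
$$p_1(\gamma_2-\gamma_1)=p_2y_1,\qquad p_2(\gamma_2-\gamma_3)=p_1y_1-p_3y_2,\qquad p_3(\gamma_3-\gamma_4)=p_2y_2, \tag{3.3}$$
$$y_1(\beta_1-\beta_3)=p_3z,\qquad y_2(\beta_4-\beta_2)=p_1z,\qquad z(\beta_1-\beta_4)=p_3y_1-p_1y_2. \tag{3.4}$$

*Proof.* The six equations say that $PQ$ is symmetric, so $PQ=QP$. Hence $G$ commutes with $G^*=\bar\xi P+\bar\eta Q$. ∎

## 4. Nonconvergence under the invariant semialgebraic rules

**Theorem 4.1.** *Let $n_0\ge1$ and let the rule $\mathcal H$ satisfy* **R1**–**R3**. *There is an integer $m_0$, depending on $\mathcal H$, with the following property. For every $m\ge m_0$ there are a normal matrix $A$ of order $mn_0$ and $\varepsilon>0$ such that the method defined by $\mathcal H$ gives*
$$\operatorname{off}(A^{(k)})\ge\varepsilon,\qquad k\ge0,$$
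*under every pivot strategy. All transformations in these processes belong to $\mathrm{UBCE}_\pi(1)$.*

We first show that it suffices to consider the rules that diagonalize a combination $\cos\theta\,\Re X+\sin\theta\,\Im X$ for matrices $X$ of order two. If $\theta$ is essentially constant, the method cannot separate certain eigenvalues. If $\theta$ varies, Section 3 gives a nondiagonal normal matrix on which the method does nothing.

### 4.1. Reduction to a field of lines

**Lemma 4.2.** *It is enough to prove Theorem 4.1 for $n_0=1$ and for one value of $m$.*

*Proof.* Let $X$ be of order two. By **R1**, the matrix $\mathcal H(X\otimes I_{n_0})$ commutes with $I_2\otimes W$ for all unitary $W$. Therefore, it has the form $\mathcal H_1(X)\otimes I_{n_0}$. The rule $\mathcal H_1$ inherits **R1**–**R3**.

On $\mathcal H_1(X)\otimes I_{n_0}$ the core algorithm applies the same rotation $R$ to $n_0$ disjoint pairs of indices. It returns $R\otimes I_{n_0}$, whose diagonal blocks are $\cos\phi\,I_{n_0}$ with $\cos\phi\ge1/\sqrt2$. Hence, if $\mathcal H_1$ generates $A^{(k)}$ from $A$, then $\mathcal H$ generates $A^{(k)}\otimes I_{n_0}$ from $A\otimes I_{n_0}$, using transformations from $\mathrm{UBCE}_\pi(1)$.

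Now let $n_0=1$. If $X$ is diagonal, then **R1** with $V=\operatorname{diag}(1,-1)$ shows that $\mathcal H(X)$ is diagonal. Therefore, zero rows and columns can be appended to $A$. All steps that involve them are trivial. ∎

For the rest of the section let $n_0=1$. A matrix $X$ of order two is *fixed* if $\mathcal H(X)$ is diagonal. Diagonal matrices are fixed. The property is preserved by shifts, nonzero real scalings, diagonal unitary similarities and the interchange of the two indices.

A matrix is *stationary* if all its principal submatrices of order two are fixed. No step changes it. Thus, one nondiagonal stationary normal matrix proves the theorem for the given rule.

Let $h(X)$ be the traceless part of $\mathcal H(X)$. We call the rule *regular* if, for every traceless $X\neq0$, the matrix $h(X)$ is a nonzero element of the real span of $\Re X$ and $\Im X$.

**Lemma 4.3.** *If the rule is not regular, there is a nondiagonal stationary normal matrix of order three.*

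*Proof.* Identify the traceless Hermitian matrices of order two with $\mathbb R^3$. The unitary similarities act as the rotation group. Let $X\ne0$ be traceless, and let $\Pi$ be the span of $\Re X$ and $\Im X$.

If $\Pi$ is a line, the half-turn about $\Pi$ preserves $X$. By **R1** it preserves $h(X)$, so $h(X)\in\Pi$. If $\Pi$ is a plane, the half-turn about its normal takes $X$ to $-X$. By **R1** and **R2** it takes $h(X)$ to a multiple of itself. Hence $h(X)\in\Pi$ or $h(X)\perp\Pi$.

Since the rule is not regular, there is an $X$ with $h(X)\perp\Pi$, where $h(X)=0$ is allowed. Choose a line that contains $h(X)$ and is orthogonal to $\Pi$, and rotate it to the line of diagonal matrices. We obtain a fixed matrix $\begin{bmatrix}0&p\\q&0\end{bmatrix}\ne0$. The circulant
$$\begin{bmatrix}0&p&q\\q&0&p\\p&q&0\end{bmatrix}$$
is then normal and stationary. ∎

From now on the rule is regular. We say that the *pair* $(\delta,x)\in\mathbb C^2$ is fixed if the matrix
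$$S(\delta,x)=\begin{bmatrix}\delta/2&x\\x&-\delta/2\end{bmatrix}$$
is fixed. In that case all pairs $(\alpha\delta,\pm\alpha x)$, $\alpha\in\mathbb R\setminus\{0\}$, are fixed. A complex symmetric matrix is stationary if all its pairs $(a_{rr}-a_{ss},a_{rs})$, $r\ne s$, are fixed.

If $\delta\wedge x\ne0$, we define the *shape* of the pair by
$$\zeta(\delta,x)=\frac{\operatorname{Re}\delta\operatorname{Im}\delta+4\operatorname{Re}x\operatorname{Im}x+2\imath\,|\delta\wedge x|}{(\operatorname{Re}\delta)^2+4(\operatorname{Re}x)^2}. \tag{4.1}$$
It lies in the open upper half-plane $\mathbb H$ and depends smoothly on the pair. The pairs $(\alpha\delta,\pm\alpha x)$ all have the same shape. By a *line* in $\mathbb C$ we mean a real subspace of dimension one.

**Lemma 4.4.** (i) *There is a semialgebraic map $\mathcal L$ from $\mathbb H$ to the set of lines such that a pair with $\delta\wedge x\ne0$ is fixed if and only if $x\in\mathcal L(\zeta(\delta,x))$.*

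(ii) *Let $\zeta=\sigma+\imath\tau\in\mathbb H$ and $\theta\in\mathbb R$. The pairs of shape $\zeta$ with $x\in\imath e^{\imath\theta}\mathbb R$ are exactly the pairs $(\alpha\delta_*,\pm\alpha x_*)$, $\alpha\in\mathbb R\setminus\{0\}$, where*
$$\delta_*=2(\cos\theta+\sigma\sin\theta)(1+\imath\sigma)+2\imath\tau^2\sin\theta,\qquad x_*=\imath\tau e^{\imath\theta}. \tag{4.2}$$

*Proof.* (i) Put $X_\zeta=S(2+2\imath\sigma,\imath\tau)$. In the plane of real symmetric traceless matrices, $\Re X_\zeta$ and $\Im X_\zeta$ have the coordinates $(1,0)$ and $(\sigma,\tau)$. They are independent. Hence $h(X_\zeta)$ is a nonzero multiple of $\Re(e^{-\imath\theta}X_\zeta)$ for a unique $\theta$ modulo $\pi$. Set $\mathcal L(\zeta)=\imath e^{\imath\theta}\mathbb R$. By **R3** and the Tarski–Seidenberg theorem, $(\cos2\theta,\sin2\theta)$ is a semialgebraic function of $\zeta$.

For $S=S(\delta,x)$ the corresponding coordinates are $(\operatorname{Re}\delta/2,\operatorname{Re}x)$ and $(\operatorname{Im}\delta/2,\operatorname{Im}x)$. If $\zeta$ is given by (4.1), the two pairs of vectors have proportional Gram matrices. So, up to a positive factor, they differ by a rotation of $\mathbb R^3$. This means that $S$ is unitarily similar to a positive multiple of $X_\zeta$. By **R1** and **R2**, $h(S)$ is a nonzero multiple of $\Re(e^{-\imath\theta}S)$. The off-diagonal entry of the last matrix is $\operatorname{Re}(e^{-\imath\theta}x)$.

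(ii) The matrix $\Re(e^{-\imath\theta}X_\zeta)$ has the coordinates $(c_1,c_2)=(\cos\theta+\sigma\sin\theta,\ \tau\sin\theta)\ne0$. A real rotation that diagonalizes it takes $X_\zeta$ to a real multiple of $S(\delta_*,x_*)$, where
$$\delta_*/2=c_1(1+\imath\sigma)+c_2\imath\tau,\qquad x_*=-c_2(1+\imath\sigma)+c_1\imath\tau.$$
This is (4.2). Conversely, any pair with the stated properties represents a positive multiple of $X_\zeta$ in an orthonormal eigenbasis of $\Re(e^{-\imath\theta}X_\zeta)$. Such a basis is unique up to order and phases. A change of phases that keeps the matrix symmetric can only change the sign of $x$. ∎

We use the $C^1$ cell decomposition theorem [3, Chapter 7, Theorem 3.2]. For the map $\mathcal L$ it gives finitely many disjoint connected open sets, called *cells*, with the following properties.

- The cells cover $\mathbb H$ up to a set of measure zero, and $\mathcal L$ is $C^1$ on each of them.
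- Finitely many points divide $\mathbb R$ into open intervals $J$. For each $J$, one of the cells is $\{\sigma+\imath\tau:\sigma\in J,\ 0<\tau<g_J(\sigma)\}$, where $g_J$ is positive and continuous or $g_J\equiv\infty$.

### 4.2. The rules that vary within a cell

**Lemma 4.5.** *If $\mathcal L$ is not constant on some cell, there is a nondiagonal stationary normal matrix.*

*Proof.* We find three fixed pairs to which Lemma 3.2 applies.

On the given cell, the relation (4.2) with $\imath e^{\imath\theta}\mathbb R=\mathcal L(\zeta)$ defines locally a $C^1$ family of fixed pairs. Let $\mathcal D(\zeta)=\delta_*\mathbb R$. The differential $d\mathcal L$ is nonzero on a nonempty open set. In that set we can choose a point $\zeta_0$ for which one of the following holds.

(a) The map $(\mathcal D,\mathcal L)$ has rank two at $\zeta_0$.

(b) It has rank one near $\zeta_0$, and either $d\mathcal D(\zeta_0)\ne0$ or $\mathcal D$ is constant near $\zeta_0$.

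Let $(\delta_0,x_0)$ be the pair at $\zeta_0$. It is a real basis of $\mathbb C$. After real scaling, the nearby pairs of the family take the form
$$\big(\delta_0+ux_0,\ \rho\,(x_0+v\delta_0)\big).$$
Here $(u,v,\rho)$ is a $C^1$ function of $\zeta$ with the value $(0,0,1)$ at $\zeta_0$. This function has rank two, because (4.1) provides a smooth left inverse. Note that $u$ and $v$ are coordinates for the lines $\mathcal D$ and $\mathcal L$.

Take three points $(u_l,v_l,\rho_l)$ of the family, with distinct $v_l$, and nonzero real numbers $\lambda_l$ such that
$$\textstyle\sum_l\lambda_l=0,\qquad\sum_l\lambda_lu_l=0. \tag{4.3}$$
Set $\delta_l=\lambda_l(\delta_0+u_lx_0)$ and $x_l=\lambda_l\rho_l(x_0+v_l\delta_0)$. The pairs $(\delta_l,x_l)$ are fixed. Since $\sum_l\delta_l=0$, there are $d_l$ with $\delta_l=d_{l+1}-d_{l+2}$. The equations (3.1) read
$$q_l=\frac{\lambda_l^2}{\lambda_{l+1}\lambda_{l+2}}\cdot\frac{\rho_l}{\rho_{l+1}\rho_{l+2}}\cdot\frac{1-u_lv_l}{v_{l+1}-v_{l+2}}. \tag{4.4}$$
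It remains to make these three numbers positive integers. For this we use a small $\epsilon>0$ and a parameter $s=(s_1,s_2,s_3)$.

In the case (a), $u$ and $v$ are local coordinates, and $\rho$ is a function of them. For $s$ near $s^0=(1,2,1)$ let
$$(\lambda_l)=(1,\,s_3,\,-1-s_3),\qquad (u_l)=\epsilon(-s_3,\,1,\,0),\qquad (v_l)=\epsilon(s_2,\,-s_1,\,0).$$
Then (4.3) holds. As $\epsilon\to0$, the vector $\epsilon q=\epsilon(q_1,q_2,q_3)$ tends to
$$\Phi(s)=\left(\frac1{s_1s_3(1+s_3)},\ \frac{s_3^2}{s_2(1+s_3)},\ \frac{(1+s_3)^2}{s_3(s_1+s_2)}\right).$$
The Jacobian matrix of $\log\Phi$ with respect to $\log s$ at $s^0$ has the rows $(-1,0,-\frac32)$, $(0,-1,\frac32)$ and $(-\frac13,-\frac23,0)$. Its determinant is $-\frac12$.

In the case (b), $du$ is a multiple of $dv$. Hence $v$ and $\rho$ are local coordinates and $u=f(v)$, where $f'(0)\ne0$ or $f\equiv0$. For $s$ near $s^0=(1,1,1)$ let $(v_l)=\epsilon(1,-1,0)$ and $\rho_l=s_l$. If $f\equiv0$, take $(\lambda_l)=(1,1,-2)$. Otherwise take
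$$\lambda_l=\frac{u_{l+2}-u_{l+1}}{\epsilon f'(0)},$$
so that $(\lambda_l)\to(1,1,-2)$. Again (4.3) holds, and $\epsilon q$ tends to
$$\Phi(s)=\left(\frac{s_1}{2s_2s_3},\ \frac{s_2}{2s_3s_1},\ \frac{2s_3}{s_1s_2}\right).$$
The corresponding Jacobian determinant is $-4$.

In both cases $\Phi$ is a diffeomorphism near $s^0$, with values in the positive octant. The continuous maps $s\mapsto\epsilon q$ converge to $\Phi$ uniformly on a small closed ball around $s^0$. By the stability of the Brouwer degree, their images contain one fixed ball of the positive octant for all small $\epsilon$. Therefore, the image of $s\mapsto q$ contains a ball of that octant whose radius is proportional to $1/\epsilon$. For small $\epsilon$ it contains an integer point. The corresponding matrix (3.2) is normal, stationary and not diagonal. ∎

### 4.3. The piecewise constant rules

Suppose now that $\mathcal L$ is constant on each cell. Let $\mathcal L_J$ be its value on the cell that adjoins the interval $J$. The *slope* of $e\in\mathbb C$, $\operatorname{Re}e\ne0$, is $\operatorname{Im}e/\operatorname{Re}e$. By (4.1), $\zeta(\delta,x)$ tends to the slope of $e$ as $(\delta,x)\to(e,0)$. Together with Lemma 4.4(i), this gives the following fact.

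**(F)** *If the slope of $e$ is in $J$ and $e\notin\mathcal L_J$, then every pair $(\delta,x)$ with $x\in\mathcal L_J$ that is sufficiently close to $(e,0)$ is fixed.*

**Lemma 4.6.** *If $\mathcal L$ is constant on each cell and takes different values on two cells, there is a nondiagonal stationary normal matrix.*

*Proof.* We distinguish two cases.

*Case 1: the lines $\mathcal L_J$ are not all equal.* Then there are adjacent intervals $J_-<J_+$, with the common endpoint $\sigma_0$, such that $\mathcal L_{J_+}=\xi\mathbb R$, $\mathcal L_{J_-}=\eta\mathbb R$ and $\xi\wedge\eta\ne0$. Put $e=1+\imath\sigma_0$ and
$$d_1=-d_4=e-2\imath\epsilon,\qquad d_2=-d_3=2e+\imath\epsilon.$$
Define real $\beta_l,\gamma_l$ by $d_l=\beta_l\xi+\gamma_l\eta$.

The segment from $d_2$ to $d_2-d_1$ lies in the right half-plane, with slopes in $[\sigma_0+\epsilon/2,\sigma_0+3\epsilon]$. For small $\epsilon>0$ these slopes are in $J_+$, and the segment misses $\xi\mathbb R$. Hence $\gamma_2(\gamma_2-\gamma_1)>0$. In the same way, the segment from $d_1$ to $d_1+d_2$ has its slopes in $J_-$ and misses $\eta\mathbb R$. Hence $\beta_1(\beta_1+\beta_2)>0$. Fix such an $\epsilon$ and set
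$$p_1=p_3=\sqrt{\beta_1(\beta_1+\beta_2)},\qquad y_1=-y_2=\sqrt{\gamma_2(\gamma_2-\gamma_1)},\qquad p_2=\frac{p_1y_1}{\gamma_2},\qquad z=\frac{p_1y_1}{\beta_1}.$$
Substitution confirms (3.3) and (3.4), so $G=\xi P+\eta Q$ is normal.

The entries of $G$ at the positions $(1,2)$, $(2,3)$, $(3,4)$ lie in $\xi\mathbb R$. The corresponding differences $d_l-d_{l'}$ are real multiples of $d_2-d_1$ or $d_2$. The entries at $(1,3)$, $(2,4)$, $(1,4)$ lie in $\eta\mathbb R$, and the differences are real multiples of $d_1+d_2$ or $d_1$. By (F), the inflation of $G$ with $q_1=\dots=q_4$ large enough is stationary.

*Case 2: $\mathcal L_J=\eta\mathbb R$ for all $J$.* Then $\mathcal L=\xi\mathbb R\ne\eta\mathbb R$ on some cell. The set of all $e\notin\xi\mathbb R$ for which $\zeta(e,\xi)$ lies in that cell is open. It is nonempty by Lemma 4.4(ii). Choose $e$ in it so that $e\notin\eta\mathbb R$ and the slope of $e$ is in some interval $J$.

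Multiply $\xi$ and $\eta$ by nonzero real numbers to achieve $e=\xi+\eta$. Then there is $\rho>0$ such that all pairs with $x\in\xi\mathbb R$ near $(e,\pm\rho\xi)$ are fixed. By (F), all pairs with $x\in\eta\mathbb R$ near $(e,0)$ are fixed as well.

For large $t$ take $(\beta_l)=(1,4,5,2)$ and
$$p_1=t,\quad p_2=\sqrt3\,t,\quad p_3=\sqrt{2t^2+4},\quad z=-\frac{2\sqrt6}{t},\quad y_1=-\frac{p_3z}4,\quad y_2=-\frac{p_1z}2 .$$
These numbers satisfy (3.4). Put $\gamma_1=1$ and define the other $\gamma_l$ by (3.3). As $t\to\infty$ we have $y_1\to\sqrt3$, $y_2=\sqrt6$ and $z\to0$. Therefore,
$$\gamma_2-\gamma_1\to3,\qquad\gamma_2-\gamma_3\to-1,\qquad\gamma_3-\gamma_4\to3 .$$
Thus $\gamma_l\to\beta_l$, and the diagonal entries of the normal matrix $G=\xi P+\eta Q$ tend to $\beta_le$.

Inflate $G$ with $q_l=\lceil\omega_lt/\rho\rceil$, where $(\omega_l)=(\frac19,1,3,\frac2{27})$. Then
$$\frac{p_l}{|\beta_l-\beta_{l+1}|\sqrt{q_lq_{l+1}}}\to\rho,\qquad l=1,2,3 .$$
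Divide the pair that belongs to the groups $l<l'$ by $\beta_l-\beta_{l'}$. If $l'=l+1$, it has $x\in\xi\mathbb R$ and tends to $(e,\pm\rho\xi)$. Otherwise it has $x\in\eta\mathbb R$ and tends to $(e,0)$. Hence the inflation is stationary for large $t$. ∎

The remaining rules use the same combination of $\Re X$ and $\Im X$ for almost all shapes. An example is the rule that uses $\Re X$ unless it is scalar, and $\Im X$ otherwise. For these rules we construct a process that never meets the exceptional shapes.

**Lemma 4.7.** *If $\mathcal L=\eta\mathbb R$ on all cells, there is a normal matrix of order four for which $\operatorname{off}(A^{(k)})$ has a positive lower bound independent of $k$ and of the pivot strategy.*

*Proof.* Let
$$T_0=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad w_0=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$
The matrix $T_0$ is positive semidefinite, and $T_0w_0=0$. Let $\mathcal S$ consist of all $(T,w)=(R^TT_0R,R^Tw_0)$, where $R$ is accumulated in finitely many real Jacobi steps on $T_0$, with arbitrary pivot pairs and $|\phi|\le\pi/4$. A zero pivot gives $\phi=0$, and a nonzero pivot allows at most two angles. So $\mathcal S$ is countable.

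In every such $T$, exactly one of the three entries above the diagonal is zero. Indeed, a nontrivial step annihilates its pivot. It rotates the other two entries, of which exactly one is zero, through an angle with $\sin\phi\cos\phi\ne0$. Thus $T$ has no zero row. Since it is semidefinite, $t_{rr}>0$ for $r=1,2,3$.

Choose $\xi\notin\eta\mathbb R$. For $\lambda>0$ and $\kappa\in\mathbb R$ put
$$A(T,w)=\xi\begin{bmatrix}T&0\\0&0\end{bmatrix}+\eta\begin{bmatrix}0&\lambda w\\\lambda w^T&\kappa\end{bmatrix}.$$
Both products of the two real symmetric matrices are zero, so $A(T,w)$ is normal. Its pair at the position $(r,4)$ is
$$(t_{rr}\xi-\kappa\eta,\ \lambda w_r\eta). \tag{4.5}$$
If $w_r=0$, this pair is fixed. If $w_r\ne0$, it is fixed whenever its shape lies in a cell.

Fix $T$, $w$ and $r$ with $w_r\ne0$. By Lemma 4.4(ii), the shape determines the pair (4.5) up to a real factor and the sign of $x$. The factor is determined by $t_{rr}$, and the sign by $\lambda>0$. Hence, by (4.2), $(\lambda,\kappa)$ is a smooth function of the shape. The shapes outside the cells form a null set, so they arise only for a null set of parameters $(\lambda,\kappa)$. Since $\mathcal S$ is countable, we can choose $(\lambda,\kappa)$ so that all pairs (4.5) are fixed, for all $(T,w)\in\mathcal S$.

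Start from $A(T_0,w_0)$, and suppose that the current matrix is $A(T,w)$ with $(T,w)\in\mathcal S$. A step with the pivot pair $(r,4)$ does nothing. In any other step the pivot submatrix is $\xi\widehat T$. By regularity, that step is a real Jacobi step for $T$, so it leads to another matrix of the same form. Since $\|w\|_2^2=3$, we get $\operatorname{off}^2(A^{(k)})\ge6\lambda^2|\eta|^2$ for all $k$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, we may assume that $n_0=1$ and that the rule is regular. Lemmas 4.5, 4.6 and 4.7 cover all possibilities for $\mathcal L$. ∎

## 5. Sharp bounds for the reduction of the off-norm

In this section the partition is arbitrary, and we assume nothing about how the transformations are computed.

Call $X$ *minimal* if $\operatorname{off}(V^*XV)\ge\operatorname{off}(X)$ for all unitary $V$. A matrix is *$\pi$-stalled* if all its pivot submatrices are minimal. It is *$\nu$-stalled*, for an integer $\nu\ge2$, if all its principal submatrices of order at most $\nu$ are minimal.

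One step of (2.1) changes $\operatorname{off}^2(A)$ by $\operatorname{off}^2(\widehat U^*\widehat A\widehat U)-\operatorname{off}^2(\widehat A)$. Hence no single step reduces the off-norm of a stalled matrix. A method that accepts only the steps with a strict reduction stops there.

We need a sufficient condition for minimality. It comes from the theory of the nearest normal matrix [5, 12], and we include its short proof.

**Lemma 5.1.** *If $D$ is diagonal, $K$ is Hermitian and $\|K\|_2\le\frac12$, then $X=D+DK-KD$ is minimal.*

*Proof.* The matrix $E=DK-KD$ is the off-diagonal part of $X$. For a unitary $V$ put $N=V\operatorname{diag}(V^*XV)V^*$ and $W=N-D$. Both $N$ and $D$ are normal. Expanding $\operatorname{tr}\big(K(NN^*-N^*N)\big)=0$, we obtain
$$2\operatorname{Re}\operatorname{tr}(EW^*)=\operatorname{tr}\big(K(WW^*-W^*W)\big)\le2\|K\|_2\|W\|_F^2\le\|W\|_F^2 .$$
Therefore $\operatorname{off}(V^*XV)=\|X-N\|_F=\|E-W\|_F\ge\|E\|_F$. ∎

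Our examples come from triangles whose squared side lengths are integers. They are inflations of $3\times3$ matrices of the type used by Voevodin.

**Lemma 5.2.** *Let $\delta_l=d_{l+1}-d_{l+2}$. Suppose that the numbers $q_l=|\delta_l|^2$ are integers and that $\delta_1\wedge\delta_2=2F>0$. Then the matrix (3.2) with $x_l=\imath\delta_l/(2F)$ is normal. A principal submatrix with $k_l$ indices from the group $l$ is minimal if*
$$k_1k_2+k_2k_3+k_3k_1\le F^2. \tag{5.1}$$
*This remains true after zero rows and columns are inserted symmetrically, however many of the new indices the submatrix contains.*

*Proof.* Since $\sum_l\delta_l=0$, we have $\delta_{l+1}\wedge\delta_{l+2}=2F$ for each $l$. Both sides of (3.1) are then equal to $q_l/(2F)$.

Let $K$ be the Hermitian matrix with the blocks $\frac{\imath}{2F}\mathbf 1$ at the positions $(1,2)$, $(2,3)$, $(3,1)$. Its diagonal blocks, and the inserted rows and columns, are zero. Then $A=D+DK-KD$ with $D=\operatorname{diag}(A)$, and the same relation holds for the principal submatrices.

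The submatrix of $K$ has the same norm as a real skew-symmetric matrix of order three with the entries $\pm\sqrt{k_lk_{l'}}/(2F)$. That norm is $\sqrt{k_1k_2+k_2k_3+k_3k_1}/(2F)$. Now apply Lemma 5.1. ∎

**Theorem 5.3.** *Let $\pi$ have $m$ blocks. Put $c_\pi=m/2$ if $\pi=(1,\dots,1)$, and $c_\pi=m-1$ otherwise. Write $B=\Re A$ and $C=\Im A$.*

(i) *Every $\pi$-stalled matrix $A$, normal or not, satisfies*
$$\operatorname{off}^2(B)\le c_\pi\|\operatorname{diag}(C)\|_F^2,\qquad \operatorname{off}^2(A)\le c_\pi\|\operatorname{diag}(A)\|_F^2 .$$

(ii) *Let $m\ge8$, and let $m'\le m$ be the largest number of the form $2t^2+8$ with an integer $t\ge0$. There is a nonzero $\pi$-stalled normal matrix $A$ with*
$$\operatorname{off}^2(B)=\tfrac{m'}2\|\operatorname{diag}(C)\|_F^2,\qquad \operatorname{off}^2(A)=\tfrac{m'}2\|\operatorname{diag}(A)\|_F^2 .$$
*As $m\to\infty$, it satisfies $\|C\|_F^2=\big(\frac{10}3+o(1)\big)\operatorname{off}^2(B)/m$.*

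*Proof.* (i) Consider a step that diagonalizes $\widehat B$. After it, the squared off-norm of the pivot submatrix is at most $\|\widehat C-cI\|_F^2$, for any real $c$. By minimality,
$$\operatorname{off}^2(\widehat B)\le\|\operatorname{diag}(\widehat C)-cI\|_F^2 .$$
Taking $c=0$ and summing over all pivot pairs gives the first inequality with the constant $m-1$.

For $\pi=(1,\dots,1)$ take $c=(c_{rr}+c_{ss})/2$ instead. This gives
$$2|b_{rs}|^2\le\tfrac12(c_{rr}-c_{ss})^2. \tag{5.2}$$
Now sum over $r<s$ and use
$$\sum_{r<s}(c_{rr}-c_{ss})^2=m\|\operatorname{diag}(C)\|_F^2-(\operatorname{tr}C)^2 .$$
The same bounds hold with $B$ and $C$ interchanged. Adding the two gives the second inequality.

(ii) In Lemma 5.2 take
$$\delta_1=2\imath,\qquad\delta_2=-1-\imath(t+1),\qquad\delta_3=1+\imath(t-1).$$
Then $F=1$ and $(q_l)=(4,\ (t+1)^2+1,\ (t-1)^2+1)$, so the matrix has the order $m'$. Translate the $d_l$ so that its trace is zero. Every off-diagonal entry satisfies $a_{rs}=\pm\frac\imath2(a_{rr}-a_{ss})$. Hence (5.2) and its counterpart are equalities for all $r<s$. This proves the two identities.

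Insert zero rows and columns so that the $m'$ indices fall into different blocks of $\pi$. Each pivot submatrix contains at most two of these indices, so (5.1) holds.

Finally,
$$\operatorname{off}^2(A)=\tfrac32q_1q_2q_3=6(t^4+4),\qquad\operatorname{off}^2(C)=2(m'-4).$$
Since $m'/m\to1$, we get $\operatorname{off}^2(B)\sim\frac32m^2$, $\|\operatorname{diag}(C)\|_F^2\sim3m$ and $\|C\|_F^2\sim5m$. ∎

In particular, the smallest value of $\|\operatorname{diag}(A)\|_F^2/\|A\|_F^2$ over the nonzero $\pi$-stalled normal matrices lies between $1/m$ and $2/(m'+2)$. For the element-wise method and $n=2t^2+8$ it is exactly $2/(n+2)$. In that case the worst normal matrix is as bad as the worst of all complex matrices.

The theorem also shows how large the skew-Hermitian part may be. If $\|C\|_F^2<\operatorname{off}^2(B)/(m-1)$, some step reduces $\operatorname{off}(A)$. For large $m$ this fails when the bound is multiplied by four, even for normal matrices.

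Next, we allow the pivot indices to be chosen freely.

**Theorem 5.4.** (i) *If $2\le\nu\le n$, every $\nu$-stalled matrix $A$ of order $n$ satisfies*
$$\|\operatorname{diag}(A)\|_2\ge\frac{\nu}{73n}\|A\|_2 .$$

(ii) *If $2\le\nu\le(n-2)/4$, there is a nondiagonal $\nu$-stalled normal matrix $A$ of order $n$ with*
$$\|\operatorname{diag}(A)\|_2\le c\,\frac\nu n\|A\|_2,$$
*where $c$ is an absolute constant.*

*Proof.* (i) Let $\Delta=\|\operatorname{diag}(A)\|_2$. Let $X$ be a principal submatrix of order $\nu$, and let $w=|u^*Xu|$, $\|u\|_2=1$, be its numerical radius. Recall that $\|X\|_2\le2w$.

Take a Householder reflector $V$ whose first column is a multiple of $u$. The matrix $Y=V^*XV-X$ has rank at most two, and $\|Y\|_2\le4w$. Hence $\sum_r|y_{rr}|\le8w$. By minimality,
$$\sum_r|x_{rr}|^2\ \ge\ w^2+\sum_{r\ge2}|x_{rr}+y_{rr}|^2\ \ge\ w^2+\sum_{r\ge2}|x_{rr}|^2-16\Delta w .$$
Thus $w^2\le\Delta^2+16\Delta w$, which implies $w\le17\Delta$.

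Let $E=A-\operatorname{diag}(A)$ and let $v\in\mathbb C^n$ be a unit vector. For an index set $S$ of size $\nu$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere. We have shown that $|v_S^*Ev_S|\le18\Delta\|v_S\|_2^2$. Averaging over all $S$ gives
$$\frac{\nu(\nu-1)}{n(n-1)}\,|v^*Ev|\le18\Delta\,\frac\nu n .$$
So the numerical radius of $E$ is at most $36\Delta n/\nu$, and $\|A\|_2\le\Delta+72\Delta n/\nu\le73\Delta n/\nu$.

(ii) The left side of (5.1) is at most $\nu^2/3$. Hence it suffices to have $\nu\le\sqrt3F$ and $q_1+q_2+q_3\le n$, and to append zero rows and columns. Let $y=\lceil\sqrt{2\nu}\rceil$ and $t=\lfloor\sqrt{n/20}\rfloor$.

If $y\le t$, take $\delta_1=t+y+\imath y$, $\delta_2=t+\imath y$ and $d_1=0$. Then $F=y^2/2\ge\nu$, $t^2\le q_l\le13t^2$ and $\sum_lq_l\le20t^2\le n$. Moreover,
$$\|\operatorname{diag}(A)\|_2\le4t,\qquad\|A\|_2\ge|x_3|\sqrt{q_1q_2}\ge t^3/y^2 .$$
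The ratio is at most $4y^2/t^2=O(\nu/n)$.

If $y>t$, then $\nu>n/160$, so the required inequality holds for any matrix once $c\ge160$. Take an equilateral triangle with $q_l=\lfloor n/3\rfloor$. Then $\sqrt3F=\frac34\lfloor n/3\rfloor\ge(n-2)/4\ge\nu$. ∎

## 6. A convergent method with a varying rule

In Theorem 4.1 it is essential that the rule is the same in all steps. To show this we use [1, Theorem 4.2], which states the following.

Let the pivot strategy be generalized serial, with $d$ shift equivalences in its canonical chain, and let $0<\varrho\le1$. There is $\mu\in(0,1)$, depending only on $\pi$ and $\varrho$, such that $d+1$ cycles of the block Jacobi method with transformations from $\mathrm{UBCE}_\pi(\varrho)$ multiply the off-norm of any Hermitian matrix by at most $\mu$.

A generic combination of $\Re A$ and $\Im A$ separates the distinct eigenvalues of $A$, which is the basis of [9]. We replace the random combination by a deterministic sequence. The process is divided into *stages* $p=1,2,\dots$, each consisting of $d+1$ cycles.

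**Theorem 6.1.** *Let the strategy, $\varrho$ and $\mu$ be as above. In the stage $p$, let each $U^{(k)}\in\mathrm{UBCE}_\pi(\varrho)$ diagonalize the pivot submatrix of $\Re A^{(k)}+p^{-1}\Im A^{(k)}$. Then for every normal $A$ there is a constant $c_A$, independent of $k$ and $p$, such that*
$$\operatorname{off}(A^{(k)})\le c_A\,p\,\mu^p$$
*for all steps $k$ of the stage $p$.*

*Proof.* Write $A^{(k)}=W\operatorname{diag}(\lambda_1,\dots,\lambda_n)W^*$ with $W$ unitary and $\lambda_s=\beta_s+\imath\gamma_s$. The contribution of the row $r$ to $\operatorname{off}^2(A^{(k)})$ is the variance of the $\lambda_s$ with the weights $|w_{rs}|^2$. Therefore,
$$\operatorname{off}^2(A^{(k)})=\sum_{s<t}\omega_{st}|\lambda_s-\lambda_t|^2,\qquad\omega_{st}=\sum_r|w_{rs}|^2|w_{rt}|^2 .$$
The same formula holds for $H_p^{(k)}=\Re A^{(k)}+p^{-1}\Im A^{(k)}$, with $|\lambda_s-\lambda_t|$ replaced by
$$g_{st}(p)=|\beta_s-\beta_t+(\gamma_s-\gamma_t)/p|.$$
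By treating the cases $\beta_s=\beta_t$ and $\beta_s\ne\beta_t$ separately, we find $c$ and $p_0$ such that
$$|\lambda_s-\lambda_t|\le c\,p\,g_{st}(p),\qquad g_{st}(p+1)\le(1+c/p^2)\,g_{st}(p),\qquad p\ge p_0 .$$

Let $e_p$ be the off-norm of $H_p^{(k)}$ at the start of the stage $p$. The cited theorem and the second inequality give $e_{p+1}\le(1+c/p^2)\mu e_p$ for $p\ge p_0$. Hence $e_p=O(\mu^p)$. Within the stage, $\operatorname{off}(H_p^{(k)})$ does not increase. The first inequality now gives $\operatorname{off}(A^{(k)})\le c\,p\,e_p$. The stages before $p_0$ are covered by enlarging the constant. ∎

For blocks of equal size, each single rule $\Re X+p^{-1}\Im X$ satisfies **R1**–**R3**, so it fails on some normal matrix. Used in succession, these rules bring every normal matrix to diagonal form.

## 7. Conclusion and open problems

The convergence theorem for normal matrices in [1] has an exceptional set. For blocks of equal size and sufficiently many blocks, no other fixed rule satisfying **R1**–**R3** can make that set empty, whichever pivot strategy is used. Minimizing the off-norm in each step does not help either, even with pivot submatrices of order close to $n/4$. A dependence on the step number is enough to obtain convergence to diagonal form.

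Theorem 4.1 does not cover the rules that depend on the pivot position or on the order of the matrix, or that alternate periodically. It would be interesting to know whether a periodic sequence of rules can work for all orders at once. Two quantitative questions also remain. One is the factor two between the bounds of Theorem 5.3 for proper block partitions. The other is the smallest $\nu$ for which every $\nu$-stalled normal matrix of order $n$ is diagonal.
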